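# A SHORT PROOF OF LOCAL CONVERGENCE OF A THREE-POINT METHOD FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and Ren for a three-point least squares method. The hypotheses (a full-rank Jacobian at the solution, Lipschitz divided differences and a small residual), the radius and the error estimates are unchanged. One inequality, valid for every solution of the linearized problem, gives all the conclusions together with an explicit rate. Two examples are included.

*Mathematics Subject Classification:* 65K10, 65H10, 49M15.

*Keywords:* nonlinear least squares, three-point method, divided difference, radius of convergence, a priori estimate.

## 1. Introduction

This note deals with the iterative computation of a solution $x^\star$ of

$$\min_{x\in D}\ \tfrac12F(x)^TF(x), \tag{1.1}$$

where $D\subseteq\mathbb R^i$ is open and convex, $F:D\to\mathbb R^j$, and $j\ge i$. The three-point method (TPM) replaces the Jacobian in the Gauss–Newton method by a combination of divided differences of $F$:

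$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n)\qquad(n\ge0), \tag{1.2}$$

$$A_n=[x_n,x_{n-1}]+[x_{n-2},x_n]-[x_{n-2},x_{n-1}]. \tag{1.3}$$

Potra [6] studied the choice (1.3) for equations, and Shakhno and Gnatyshyn [9] applied it to (1.1). Related methods are analyzed in [3], [7], [8].

The theorem considered here is due to Argyros and Ren [1, Theorem 2.1]. Their proof has three stages. It bounds $(A_n^TA_n)^{-1}$ by the Banach lemma, uses this bound to keep the iterates in a ball, and then obtains convergence by solving a majorizing second-order recurrence. The same stages occur in the later analysis of the Gauss–Newton–Kurchatov method [2], where the last one is credited to [8].

We instead estimate an arbitrary minimizer of the linearized problem, before knowing that it is unique. Its distance $\varepsilon$ from $x^\star$ satisfies

$$\varepsilon\le\kappa\max\{\varepsilon,\ \|x_n-x^\star\|,\ \|x_{n-1}-x^\star\|\}$$

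for a fixed $\kappa<1$. This inequality does the work of all three stages. The minimizers form a bounded affine space, hence a single point; that point lies in the ball; and the errors decay geometrically. We need no Banach lemma, no perturbation estimate for $A_n^TA_n$, no bound on its inverse, and no majorizing sequence.

The two divided difference decompositions at the start of the proof are those of [1], and are written out in full. Identity (2.14), which expresses the error through the perturbed residual, is a device from the perturbation theory of linear least squares; see Wedin [10], and also [4], [5]. Deducing injectivity from an a priori bound, and contracting a maximum of consecutive errors, are also familiar ideas. The contribution of this note is to combine them so that the theorem reduces to one estimate.

All norms are Euclidean norms or the induced operator norms, and $U(x^\star,r)$ is the open ball with center $x^\star$ and radius $r$. We omit $F$ from the notation for divided differences. As in [1], their nodes may coincide, and they satisfy

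$$[x,y](x-y)=F(x)-F(y),\qquad [x,y,z](y-z)=[x,y]-[x,z]. \tag{1.4}$$

## 2. Local convergence analysis of (TPM)

The following is [1, Theorem 2.1], with the rate (2.11) added. All constants are nonnegative, and $K=M_0+M$.

**Theorem 2.1.** *Let $F:D\to\mathbb R^j$ be twice continuously differentiable. Let $x^\star\in D$ solve (1.1), and put $A_\star=F'(x^\star)$. Assume:*

*$L=(A_\star^TA_\star)^{-1}$ exists, and*

$$\|L\|\le B; \tag{2.1}$$

*$F$ admits first and second divided differences such that, for all $x,y,z,v\in D$,*

$$\|[x,y]-[x,z]\|\le M\|y-z\|, \tag{2.2}$$

$$\|[x,y]-[x^\star,x^\star]\|\le M_0(\|x-x^\star\|+\|y-x^\star\|), \tag{2.3}$$

$$\|[v,x,y]-[z,x,y]\|\le N\|v-z\|; \tag{2.4}$$

*the data at the solution satisfy*

$$\|F(x^\star)\|\le\eta, \tag{2.5}$$

$$\|A_\star\|\le\alpha, \tag{2.6}$$

$$4BM_0\eta<1; \tag{2.7}$$

*and*

$$U(x^\star,r_\star)\subseteq D, \tag{2.8}$$

*where $r_\star$ is the unique positive root (see Remark 2.3 on its existence) of*

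$$q(r)=B\big[(\alpha+2Kr)(M+4Nr)r+2K\eta\big]+4KB(\alpha+Kr)r-1. \tag{2.9}$$

*Then, for all $x_{-2},x_{-1},x_0\in U(x^\star,r_\star)$, the iterates of (TPM) are well defined, lie in $U(x^\star,r_\star)$, and tend to $x^\star$. The errors $e_n=\|x_n-x^\star\|$ satisfy*

$$e_{n+1}\le\overline g_n\overline\delta_n\le g_n\delta_n\qquad(n\ge0), \tag{2.10}$$

*where*

$$d_n=M_0(e_n+e_{n-1})+M\|x_n-x_{n-1}\|,\qquad k_n=K(e_n+e_{n-1}),$$

$$\rho_n=\big(Me_n+N\|x_n-x_{n-2}\|\,\|x_n-x_{n-1}\|\big)e_n,$$

$$\overline g_n=\frac{B}{1-B(2\alpha+d_n)d_n},\qquad g_n=\frac{B}{1-B(2\alpha+k_n)k_n},$$

$$\overline\delta_n=(\alpha+k_n)\rho_n+k_n\eta,$$

$$\delta_n=(\alpha+k_n)\big(Me_n+N(e_n+e_{n-2})(e_n+e_{n-1})\big)e_n+k_n\eta.$$

*Moreover, with $t=\max\{e_{-2},e_{-1},e_0\}$ and $\kappa=1+q(t)$, we have $0\le\kappa<1$ and*

$$e_n\le\kappa^{\lceil n/2\rceil}\,t\qquad(n\ge1). \tag{2.11}$$

*Proof.* The polynomial $1+q$ is nonconstant, has nonnegative coefficients, and equals $1$ at $r_\star>t$. Hence $0\le\kappa<1$. Since $x^\star$ solves (1.1), $A_\star^TF(x^\star)=0$. Also $[x^\star,x^\star]=A_\star$, by (1.4) and (2.3) with $y=x^\star$.

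Suppose that $x_{n-2},x_{n-1},x_n$ are defined and within distance $t$ of $x^\star$, as they are for $n=0$. Put

$$E=A_n-A_\star,\qquad R=F(x_n)-F(x^\star)-A_n(x_n-x^\star).$$

By (1.3) and (1.4),

$$\begin{aligned}
E&=\big([x_n,x_{n-1}]-[x^\star,x^\star]\big)+\big([x_{n-2},x_n]-[x_{n-2},x_{n-1}]\big),\\
R&=\Big([x_n,x^\star]-[x_n,x_n]+\big([x_n,x_n,x_{n-1}]-[x_{n-2},x_n,x_{n-1}]\big)(x_n-x_{n-1})\Big)(x_n-x^\star).
\end{aligned}$$

With $m=\max\{e_n,e_{n-1}\}\le t$, conditions (2.2)–(2.4) therefore give

$$\|E\|\le d_n\le k_n\le2Km,\qquad \|R\|\le\rho_n\le(M+4Nt)\,t\,m. \tag{2.12}$$

Let $y\in\mathbb R^i$ be any minimizer of $\|F(x_n)+A_n(y-x_n)\|$. One exists, by orthogonal projection onto the range of $A_n$. Put $h=y-x^\star$. The residual at $y$ is

$$s=F(x^\star)+R+A_\star h+Eh. \tag{2.13}$$

Minimality gives $A_n^Ts=0$, that is, $A_\star^Ts=-E^Ts$. Comparing $y$ with $x^\star$, it also gives $\|s\|\le\eta+\|R\|$. Multiplying (2.13) by $A_\star^T$, we obtain

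$$A_\star^TA_\star h=-E^Ts-A_\star^T(R+Eh), \tag{2.14}$$

and hence

$$\|h\|\le B\alpha\|E\|\,\|h\|+B\big[(\alpha+\|E\|)\|R\|+\|E\|\eta\big]. \tag{2.15}$$

Inserting (2.12) yields

$$\|h\|\le 2KB\alpha t\,\|h\|+B\big[(\alpha+2Kt)(M+4Nt)t+2K\eta\big]m.$$

By (2.9), the coefficients of $\|h\|$ and $m$ on the right have sum at most $\kappa$. Thus $\|h\|\le\kappa\max\{\|h\|,m\}$, and since $\kappa<1$,

$$\|h\|\le\kappa m. \tag{2.16}$$

Every point of $y+\ker A_n$ is a minimizer and so obeys (2.16). This forces $\ker A_n=\{0\}$. Hence $A_n^TA_n$ is invertible, and $A_n^Ts=0$ says that $y=x_{n+1}$. Now (2.16) reads

$$e_{n+1}\le\kappa\max\{e_n,e_{n-1}\}\le t,$$

which completes the induction. It also gives $e_1,e_2\le\kappa t$, then $e_3,e_4\le\kappa^2t$, and so on. This proves (2.11) and $x_n\to x^\star$.

Finally, (2.15) gives $(1-B\alpha d_n)e_{n+1}\le B\overline\delta_n$. This implies (2.10), because $\overline\delta_n\le\delta_n$ by the triangle inequality, and

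$$B\alpha d_n\le B(2\alpha+d_n)d_n\le B(2\alpha+k_n)k_n\le4KB(\alpha+Kt)t\le\kappa<1.\qquad\square$$

The rest of the note consists of complements. We first recover the order of convergence for zero residual problems, stated in [9] and [1, Theorem 2.2].

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1 with $\eta=0$, let $x_{-2},x_{-1},x_0\in U(x^\star,r_\star)$. Then there is $C>0$ such that*

$$e_{n+1}\le Ce_ne_{n-1}e_{n-2}\qquad(n\ge2). \tag{2.17}$$

*The $R$-order of convergence is at least the positive root $\tau=1.839\ldots$ of $\tau^3=\tau^2+\tau+1$.*

*Proof.* Since $\eta=0$ and $\rho_n\le(M+4Nt)te_n$, the derivation of (2.16) works with $e_n$ in place of $m$. So $e_0\ge e_1\ge\cdots$. With $c=B(\alpha+2Kt)/(1-\kappa)$, estimate (2.10) gives

$$e_{n+1}\le c\big(Me_n+N(e_n+e_{n-2})(e_n+e_{n-1})\big)e_n. \tag{2.18}$$

Hence $e_{n+1}\le c(M+4Nt)e_ne_{n-1}$ for $n\ge1$. For $n\ge2$, apply this bound, with index $n-1$, to the term $Me_n$ in (2.18). We obtain (2.17) for any positive $C\ge c^2M(M+4Nt)+4cN$.

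The numbers $u_n=\sqrt C\,e_n$ tend to zero and satisfy $u_{n+1}\le u_nu_{n-1}u_{n-2}$ for $n\ge2$. Choose $\theta\in(0,1)$ such that $u_n\le\theta^{\tau^n}$ for three consecutive nonnegative indices. By induction, this bound holds for all later indices. $\square$

Inequality (2.17) is stated in [1] for all $n\ge0$, but argued there only for large $n$. It can fail at $n=0$: take $F(x)=x+x^2$, $x_{-2}=x^\star=0$, and small $x_0\ne0$.

**Remark 2.3.** Condition (2.8) presupposes that $r_\star$ exists. For nonconstant $q$, this holds exactly when $q(0)<0$, that is, when $2B(M_0+M)\eta<1$. In [1] the existence of $r_\star$ is inferred from (2.7). That condition gives $q(0)<0$ when $M\le M_0$, but not in general (Example 3.2). The existence of $r_\star$ must therefore be read as part of the hypotheses, both here and in [1]. Our proof does not use (2.7). Remark 2.4(b) supplies a ball of convergence under (2.7) even when $r_\star$ does not exist.

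**Remark 2.4.** Inequality (2.15) does not depend on the form of $A_n$. Suppose that the closed ball of radius $t>0$ about $x^\star$ lies in $D$, and that $\|E\|\le am$ and $\|R\|\le bm$ for all triples of points in this ball. If

$$\gamma=B\big[\alpha at+(\alpha+at)b+a\eta\big]<1,$$

then (2.15) yields (2.16) with $\gamma$ in place of $\kappa$. So (TPM) is well defined and converges to $x^\star$ from any three points of the ball. Two choices of $a$ and $b$ are useful.

(a) Condition (2.2) alone gives

$$\|[x_n,x^\star]-A_n\|\le Me_{n-1}+M\|x_n-x_{n-1}\|\le3Mt.$$

We may thus take $a=2K$ and $b=3Mt$. If $q_0$ denotes (2.9) with $N=0$, then

$$\gamma=1+q_0(t)-2BM_0(\alpha+2Kt)t\le1+q_0(t)\le1+q(t).$$

Consequently, all conclusions of Theorem 2.1 other than (2.10) hold without second divided differences and without (2.4).

(b) In the spirit of [1, Remark 2.5], condition (2.4) can also be used to estimate $E$. Since

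$$E=[x_n,x_n]-[x^\star,x^\star]-\big([x_n,x_n,x_{n-1}]-[x_{n-2},x_n,x_{n-1}]\big)(x_n-x_{n-1}),$$

we may take $a=2M_0+4Nt$ and $b=(M+4Nt)t$. Then $\gamma\to2BM_0\eta$ as $t\to0$. Under (2.1)–(2.6), the method is therefore locally convergent whenever $2BM_0\eta<1$, and in particular under (2.7).

## 3. Numerical examples

The first example illustrates the rate and the radius. The second concerns Remark 2.3.

**Example 3.1.** Take [1, Example 3.1] with parameter $1/4$:

$$F(x)=\big(x+1,\ \tfrac14x^2+x-1\big)^T,\qquad D=\mathbb R,\qquad x^\star=0.$$

Here $[x,y]=\big(1,\ 1+\tfrac14(x+y)\big)^T$, and we can set $B=\tfrac12$, $\alpha=\eta=\sqrt2$, $M=M_0=\tfrac14$, $N=0$. The factor in (2.11) is

$$\kappa=\tfrac58t^2+\tfrac{9\sqrt2}{8}t+\tfrac{\sqrt2}{2},$$

and $r_\star=0.172\ldots$. Remark 2.4(b) gives

$$\gamma=\tfrac1{16}t^2+\tfrac{3\sqrt2}{8}t+\tfrac{\sqrt2}{4},$$

which is less than $0.95$ at $t=1$. Thus (TPM) converges from any three points of $[-1,1]$.

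**Example 3.2.** Let

$$F(x)=\big(x,\ \tfrac18+x^3\big)^T,\qquad D=(-1,1).$$

Since $\|F(x)\|^2=\tfrac1{64}+x^2(1+\tfrac x4+x^4)$, the solution is $x^\star=0$. We have

$$[x,y]=(1,\ x^2+xy+y^2)^T,\qquad [x,y,z]=(0,\ x+y+z)^T.$$

So (2.1)–(2.6) hold with $B=\alpha=N=1$, $\eta=\tfrac18$, $M=3$, $M_0=\tfrac32$. Condition (2.7) holds too, as $4BM_0\eta=\tfrac34$. However, $q(0)=\tfrac18>0$, so $q$ has no positive root.

Remark 2.4(b) still applies. For $t=0.07$ it gives $a=3.28$, $b=0.2296$ and $\gamma<0.93$. Hence (TPM) converges from any three points of $[-0.07,0.07]$.
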